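# Limits of random projection with linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Xu used generic chaining to bound the error caused by randomly aggregating the linear constraints of a convex program. For inequalities, they ask when the primal and dual bounds can be preserved together with vanishing error. We answer this question, up to logarithmic factors, for projections chosen independently of the constraint matrix, with the error measured relative to the Euclidean norm of an optimal multiplier. Suppose that the domain lies in a symmetric convex set $K\subseteq\mathbb R^n$ of radius one, the data have norm at most one, $\epsilon$ is small, and the number $m$ of inequalities exceeds $n/\epsilon^2$ by a polylogarithmic factor. For every such $K$, the least number of rows that guarantees error $\epsilon$ is $\epsilon^{-2}D(K,\epsilon)\log m$, up to factors polylogarithmic in $n$, $1/\epsilon$ and $\log m$. Here $D(K,\epsilon)$ is the size of the largest random sample that $K$ shatters with margin $\epsilon$, over all distributions with second moments at most the identity. In particular, linear programs over a simplex can require $n^{1/2-o(1)}$ rows, whereas polylogarithmically many suffice over an ellipsoid whose chaining functionals have the same order.

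## 1 Introduction

We study convex programs of the form
$$
\mathrm{OPT}:=\inf\{f(x):\ Ax\le b,\ x\in S\},\tag{1}
$$
with $f$ convex, $S\subseteq\mathbb R^n$ closed and convex, and $A\in\mathbb R^{m\times n}$. A *projection with $k$ rows* is a random pair $(G,h)\in\mathbb R^{k\times m}\times\mathbb R^k$. It replaces (1) by
$$
\mathrm{RPOPT}:=\inf\{f(x):\ GAx\le h,\ x\in S\}.\tag{2}
$$
The law of $(G,h)$ is arbitrary. It may depend on $f$, $S$ and $b$, but not on $A$. Our question is how large $k$ must be for RPOPT to be close to OPT.

For equalities, Gaussian aggregation works well. Vu, Poirion and Liberti [22] proved this for linear programs over a simplex. Dey and Xu [4] treated general convex programs and obtained an error of order $\|\lambda_\star\|_2\,\gamma_2(AS)/\sqrt k$, apart from terms involving $\operatorname{rad}(AS)$ and $\|b\|_2$. Here $\lambda_\star$ is an optimal multiplier and $\gamma_p$ is the Euclidean chaining functional.

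For inequalities, the vanishing error bound of [4] controls RPOPT only from below, and it also involves $\|\lambda_\star\|_1$ and $\gamma_1(AS)$. Their two-sided bound shifts the right-hand side, and its error does not vanish as $k$ grows. They leave open the characterization of when a vanishing two-sided error is possible. The nonnegative projection of Poirion, Lourenço and Takeda [14] always gives a relaxation, but its guarantee involves the ratio of the largest to the smallest multiplier. Vu et al. [21] recently proved lower bounds for a different reduction, which restricts the variables to a Gaussian subspace. Our lower bound applies to every law of $(G,h)$.

To state the result, fix a compact convex set $K=-K\subseteq\mathbb R^n$ with $\operatorname{rad}(K)=1$. Let $\mathcal P(K,m)$ consist of the programs (1) that attain their optimum and satisfy strong duality with a multiplier $\lambda_\star\ge0$, where
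$$
S\subseteq K,\qquad \|A\|_{\rm op}\le1,\qquad \|b\|_2\le1,\qquad \|\lambda_\star\|_2\le1 .
$$
Under this normalization, the equality theorem of [4] achieves error $\epsilon$ with $O(\gamma_2(K)^2/\epsilon^2)$ rows. Let $k^*(K,m,\epsilon)$ be the least $k$ for which some projection achieves $|\mathrm{RPOPT}-\mathrm{OPT}|\le\epsilon$ with probability at least $0.99$ on each program in $\mathcal P(K,m)$.

We say that $K$ *$\beta$-shatters* vectors $u_1,\dots,u_d$ if
$$
\{(\langle u_i,x\rangle)_{i\le d}:x\in K\}\supseteq[-\beta,\beta]^d .
$$
A random vector $X$ is *sub-isotropic* if $\mathbb E XX^\top\preceq I$. Let $D(K,\epsilon)$ be the largest $d$ such that, for some sub-isotropic $X$, the set $K$ $\epsilon$-shatters $d$ independent copies of $X$ with probability at least $1/2$. Our standing assumptions are
$$
0<\epsilon\le\epsilon_0,\qquad m\ge \max\{3,\ n\ell^8/\epsilon^2\},\qquad\text{where } \ell:=\log\frac{n\log m}{\epsilon},\tag{3}
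$$
and $\epsilon_0$ is a universal constant. Theorems 3.2 and 3.5 show that, under (3) and for every $K$,
$$
\ell^{-10}\,\frac{D(K,\epsilon)\log m}{\epsilon^2}\ \le\ k^*(K,m,\epsilon)\ \le\ \ell^{10}\,\frac{D(K,\epsilon)\log m}{\epsilon^2}.\tag{4}
$$

If $X$ were required to be standard Gaussian, $D(K,\epsilon)$ would be $O(\gamma_2(K)^2/\epsilon^2)$, which is the bound for equalities. Inequalities are governed by the worst distribution instead. This has three consequences for fixed $\epsilon\le\epsilon_0$.

First, the simplex is exponentially harder for inequalities than for equalities. The substitution $x=x^+-x^-$ turns our hard programs on $B_1^n$ into linear programs over the standard simplex in $\mathbb R^{2n}$, with columns of norm at most one. For $m=n^2$ they need $n^{1/2-o(1)}$ rows. In the same setting $O(\log n)$ rows suffice for equalities, and also for the dual bound alone (Proposition 3.1).

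Second, the orders of $\gamma_1$ and $\gamma_2$ do not determine $k^*$, even up to subpolynomial factors. This is shown by the first two lines of Table 1.

Third, no projection gives a two-sided analogue of the equality theorem that is independent of $m$. Already for $K=[-1,1]$ we have $k^*=(\log m)^{1+o(1)}$.

**Table 1.** Orders of growth as $n\to\infty$, for fixed $\epsilon\le\epsilon_0$, fixed $p$, and $m=n^2$. See Proposition A.1.

| $K$ | $\gamma_2(K)^2$ | $\gamma_1(K)$ | $k^*(K,m,\epsilon)$ |
|---|---|---|---|
| $\mathcal E_n=\{x:\sum_j jx_j^2\le1\}$ | $\log n$ | $\sqrt n$ | $(\log n)^{O(1)}$ |
| $B_1^n$ | $\log n$ | $\sqrt n$ | $n^{1/2+o(1)}$ |
| $B_p^n$, $1<p\le2$ | $n^{2-2/p}$ | $n^{3/2-1/p}$ | $n^{p/2+o(1)}$ |

The idea of the lower bound is as follows. A row of $G$ that preserves the primal bound must tolerate random slacks, so it can react strongly to only a few constraints. We hide the constraints that certify optimality in a sparse random set of unknown density. The projection then reacts to about $k\epsilon^2/\log m$ of them. If $K$ shatters these, a small correction cancels their violations. The main difficulty is to find a correction that no other row detects.

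Several ingredients come from earlier work. Shattering by convex sets was studied by Mendelson and Schechtman [12], and shattering of random samples was used for lower bounds in learning by Sabato, Srebro and Tishby [15]. Our pigeonhole arguments follow the entropy method of discrepancy theory [17]. The projection in the upper bound samples at geometrically spaced rates, as in Indyk and Woodruff [8]. It avoids random signs, as do the sketches of Munteanu, Omlor and Woodruff [13] for one-sided losses and the skewed projections of Li [11]. Its analysis uses the classical double-sample argument [2].

Section 2 develops the tools on shattering. Section 3 treats the dual bound alone and then proves both sides of (4). Section 4 lists open questions, and the appendix contains the remaining proofs.

## 2 Preliminary results and notation

A *body* is a compact convex set $K=-K\subseteq B_2^n$, possibly with empty interior. Its support function $\phi_K(y):=\max_{x\in K}\langle x,y\rangle$ is a seminorm. Its Gaussian width is $w(K):=\mathbb E\phi_K(g)$ with $g\sim N(0,I)$, and $w(K)\asymp\gamma_2(K)$ by the majorizing measure theorem [18]. We write $\mathbf e$ for the all-ones vector and $\xi=(\xi_j)$ for independent uniform signs.

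The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to universal constants. The constant $\epsilon_0$ is chosen last. Thus $\ell\ge\log(1/\epsilon_0)$ exceeds any universal constant that occurs. *With high probability* means with a probability that tends to one as $\epsilon_0\to0$, uniformly in all other parameters.

By separation, a body $K$ $\beta$-shatters $u_1,\dots,u_d$ if and only if
$$
\phi_K\Big(\sum_i a_iu_i\Big)\ge\beta\|a\|_1\qquad\text{for all }a\in\mathbb R^d.\tag{5}
$$
It is therefore enough that, for each sign vector $\sigma$, some $x\in K$ satisfies $\sigma_i\langle u_i,x\rangle\ge\beta$ for all $i$. If $\operatorname{rad}(K)=1$ and $\epsilon\le1$, then $1\le D(K,\epsilon)\le n$.

We use the following known results.

**Lemma 2.1.** *Let $K$ be a body.*

*(a) (Sudakov; see [20].) $K$ is covered by $\exp(Cw(K)^2/\rho^2)$ Euclidean balls of radius $\rho$.*

*(b) (Gordon [6].) If $K\subseteq\rho B_2^n$ and $N\le w(K)^2/(16\rho^2)$, then $K$ $\rho$-shatters $N$ independent standard Gaussian vectors with probability at least $1/2$.*

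*(c) ([1]; [2, Theorem 12.8].) Suppose that $u_1,\dots,u_N$ have norm at most $M\beta$, where $M\ge1$, and that no $s$ of them are $\beta$-shattered by $K$. Then $K$ splits into at most $\exp(Cs\log^2(2NM))$ cells, on each of which every $\langle u_i,\cdot\rangle$ varies by at most $C\beta$.*

*(d) (Dirksen [5].) If $\mathbb Ee^{\langle Y,y\rangle}\le e^{\|y\|_2^2}$ whenever $\|y\|_2\le R$, then for $u\ge1$, with probability at least $1-e^{-u}$,*
$$\phi_K(Y)\lesssim w(K)+\sqrt u+(n+u)/R .$$

*(e) ([10].) Every seminorm satisfies $\mathbb E\|\xi\|^2\le2(\mathbb E\|\xi\|)^2$.*

*(f) (Matrix Chernoff [19].) Let $Z$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, with $\mathbb EZ\preceq\mu I$. Then $\mathbb P(\|Z\|_{\rm op}>4\mu)\le ne^{-\mu/R}$.*

For (b), Gordon's inequality says that $\min_{\|a\|_2=1}\phi_K(\sum a_ig_i)$ has mean at least $w(K)-\rho\sqrt N$. This minimum is $\rho$-Lipschitz, so concentration and (5) give the stated form. In (c), shattering about arbitrary levels implies shattering in our sense, by taking half-differences. Part (d) is the mixed-tail chaining bound combined with $\gamma_1(K)\lesssim n$.

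The next comparison uses Lindeberg replacement in a soft maximum, as in [3]. It is proved in the appendix.

**Lemma 2.2.** *Let $\|y\|:=\max_{i\le k}|\langle a_i,y\rangle|$, $0<q\le e^{-4}$ and $\tau>0$. Let the $\eta_j$ be independent, equal to $\pm q^{-1/2}$ with probability $q/2$ each and to $0$ otherwise. If $|a_{ij}|\le\sqrt q/\tau$ for all $i$ and all $j\notin J$, then*
$$\mathbb E\|\eta_{J^c}\|\le e^2\,\mathbb E\|\xi\|+\log(2k)/\tau ,$$
*where $\eta_{J^c}$ is $\eta$ with the coordinates in $J$ set to zero.*

### 2.1 Shattering under restrictions

If $K$ $\beta$-shatters $u_1,\dots,u_s$, a family of *witnesses* consists of points $x^\sigma\in K$, for $\sigma\in\{\pm1\}^s$, with $\langle u_i,x^\sigma\rangle=\beta\sigma_i$.

**Lemma 2.3.** *Let $(x^\sigma)$ be such a family, and let $\Omega\subseteq\{\pm1\}^s$ have size at least $2^{s/2}$. There is a set $\Sigma$ of at least $s/10$ indices such that every element of $\{\pm\beta\}^\Sigma$ equals $(\langle u_i,x\rangle)_{i\in\Sigma}$ for some half-difference $x=(x^\sigma-x^{\sigma'})/2$ with $\sigma,\sigma'\in\Omega$.*

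*Proof.* We have $\sum_{i\le s/10}\binom si<2^{s/2}$. By the Sauer–Shelah lemma, $\Omega$ realizes all sign patterns on some $\Sigma$ with $|\Sigma|\ge s/10$. Choose $\sigma$ with the required pattern on $\Sigma$, and $\sigma'$ with the opposite one. ∎

**Lemma 2.4.** *Let a body $K$ $\beta$-shatter $u_1,\dots,u_s$, where $\|u_i\|_2\le M\beta$. Let $F$ be a subspace of codimension at most $d$, where $(5M)^d\le2^{s/2}$. Then $K\cap F$ $(\beta/3)$-shatters at least $s/10$ of the $u_i$.*

*Proof.* Note that $M\ge1$. Let $Q$ be the orthogonal projection onto $F^\perp$. By the volume bound, $QK$ is covered by $(5M)^d$ translates of $QK/(2M)$. One translate contains $Qx^\sigma$ for a set $\Omega$ of at least $2^{s/2}$ patterns. Apply Lemma 2.3 to $\Omega$.

For each half-difference $x$ there is $z\in K/(2M)$ with $Qz=Qx$. Then $\frac23(x-z)\in K\cap F$ and $|\langle u_i,z\rangle|\le\beta/2$. These points realize every sign pattern on $\Sigma$ with margin $\beta/3$. ∎

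**Lemma 2.5.** *Assume (3). Let $K$ be a body containing a unit vector $v$, and suppose that $D:=D(K,\epsilon)\ge\ell^3$. Put $K_0:=K\cap\epsilon B_2^n\cap v^\perp$. There are a sub-isotropic $X\in v^\perp$ with $\|X\|_2^2\le2000n$ and an integer $N$ with $cD/\ell\le N\le D$ that have the following property. With probability at least $0.49$, $K_0$ $(\epsilon/3)$-shatters at least $N/200$ out of $N$ independent copies of $X$.*

*Proof.* Let $K_\epsilon:=K\cap\epsilon B_2^n$ and $\omega:=w(K_\epsilon)/\epsilon$. We first find a sub-isotropic $X$ and an $N$ such that $K_\epsilon$ $\epsilon$-shatters at least $N/10$ out of $N$ copies with probability at least $1/2$. Let $c_1$ be a small constant.

If $\omega^2\ge c_1D/\ell$, take $X$ Gaussian and $N=\lfloor\omega^2/16\rfloor$, and apply Lemma 2.1(b). Here $N\le D$ by the definition of $D$.

Suppose that $\omega^2<c_1D/\ell$. By Lemma 2.1(a), $K_\epsilon$ is covered by $e^{C\omega^2}$ balls of radius $\epsilon/4$. If $Y\subseteq K$ has diameter at most $2\rho$, where $\rho\ge\epsilon$, and $y\in Y$, then $(Y-y)/2\subseteq(\rho/\epsilon)K_\epsilon$. Hence $Y$ splits into $e^{C\omega^2}$ sets of diameter at most $\rho$. After $\lceil\log_2(1/\epsilon)\rceil$ rounds, $K$ is split into at most $2^{D/2}$ sets of diameter at most $2\epsilon$.

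In this case take $N=D$ and take $X$ from the definition of $D$. When the sample is shattered, one of the sets contains $2^{D/2}$ witnesses. Their half-differences lie in $K_\epsilon$, so Lemma 2.3 gives the claim.

Now replace $X$ by $0$ whenever $\|X\|_2^2>2000n$. By Markov's inequality, this changes more than $N/20$ of the copies with probability at most $0.01$. Apply Lemma 2.4 with $F=v^\perp$ to the remaining shattered vectors, which is allowed because $N\gtrsim\ell^2$. Finally, project $X$ onto $v^\perp$. This does not change its inner products with points of $K_0$. ∎

### 2.2 From a shattered subset to a shattered sample

A shattered subset of a sample may be far from typical. The next lemma converts it into an independent sample that is shattered entirely. Both sides of (4) depend on it.

**Lemma 2.6.** *Let $X_1,\dots,X_N$ be independent copies of a random vector $X$. Let $\beta>0$, $M\ge1$ and $\Lambda:=\log(2NM)$, and let $s,d$ be positive integers with $C\Lambda d\le s\le N$. Put*
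$$r:=\Big\lfloor \frac N{400d}\Big\rfloor,\qquad W:=\frac1{\sqrt r}\sum_{i\le r}\xi_iX_i,\qquad \beta':=\frac{c\beta s}{\Lambda\sqrt{Nd}} .$$
*For every body $K$, the probability that $K$ $\beta'$-shatters $d$ independent copies of $W$ is at least*
$$0.99\ \mathbb P\Big(\max_i\|X_i\|_2\le M\beta\text{ and }K\ \beta\text{-shatters some }s\text{ of the }X_i\Big).$$

The vector $W$ is centered and does not depend on $K$. It is sub-isotropic whenever $X$ is.

*Proof.* Independently of the sample, choose disjoint groups $R_1,\dots,R_d\subseteq[N]$ of size $r$ uniformly at random, and set $w_j:=\sum_{i\in R_j}\xi_iX_i$. The vectors $w_j/\sqrt r$ are independent copies of $W$.

Condition on a sample in the stated event, with shattered index set $\Sigma$ of size $s$. Put $\mu:=rs/N\ge s/(800d)$, which is a large multiple of $\Lambda$. By Markov's inequality, the groups use at most $s/2$ elements of $\Sigma$, except with probability $1/200$.

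Fix a nonempty $E\subseteq[d]$. Condition on the groups with indices outside $E$ and on their signs, and suppose that they use at most $s/2$ elements of $\Sigma$. Let
$$K_E:=K\cap\{w_j:j\notin E\}^\perp .$$
By Lemma 2.4, $K_E$ $(\beta/3)$-shatters the vectors indexed by a set $\Sigma_E$ of at least $s/20$ unused indices. Let $\Gamma:=\Sigma_E\cap\bigcup_{j\in E}R_j$. Its size is hypergeometric with mean at least $\mu|E|/20$. Thus $|\Gamma|\ge\mu|E|/40$, except with probability $e^{-\mu|E|/160}$.

Next fix $a\in\mathbb R^E$ with $1\le|a_j|\le2$, and condition on everything except $(\xi_i)_{i\in\Gamma}$. Call a choice of these signs *bad* if
$$\phi_{K_E}\Big(\sum_{j\in E}a_jw_j\Big)\le\beta|\Gamma|/12 .$$
If two bad choices differ in $t$ places, then (5) and the triangle inequality give $2\beta t/3\le\beta|\Gamma|/6$. The bad choices therefore lie in a Hamming ball of radius $|\Gamma|/4$, which has measure at most $e^{-|\Gamma|/8}$. Consequently, except with probability $2e^{-\mu|E|/320}$,
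$$
\phi_{K_E}\Big(\sum_{j\in E}a_jw_j\Big)\ge\frac{\beta\mu|E|}{480}.\tag{6}
$$

Restrict $a$ to the grid of mesh $1/\lceil NM\rceil$. There are at most $e^{3\Lambda t}$ pairs $(E,a)$ with $|E|=t$. By a union bound, (6) holds for all pairs with probability at least $0.99$. Rounding $a$ to the grid changes the left side of (6) by at most $\beta|E|$. By homogeneity,
$$\phi_{K_E}\Big(\sum_{j\in E}a_jw_j\Big)\ge c\beta\mu\|a_E\|_1$$
whenever the numbers $|a_j|$, $j\in E$, are within a factor of two of each other.

Finally, let $a\in\mathbb R^d$ be nonzero. Coordinates smaller than $\|a\|_\infty/(2d)$ carry at most half of $\|a\|_1$. The others fall into at most $\log_2(4d)$ dyadic classes, so some class $E$ has $\|a_E\|_1\gtrsim\|a\|_1/\Lambda$. Since $K_E$ is orthogonal to the $w_j$ with $j\notin E$,
$$
\phi_K\Big(\sum_{j\le d}a_jw_j\Big)\ge\phi_{K_E}\Big(\sum_{j\in E}a_jw_j\Big)\gtrsim\frac{\beta\mu}{\Lambda}\|a\|_1 .
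$$
Divide by $\sqrt r$ and use (5). ∎

## 3 Limits and guarantees of random projection

We use strong duality in the form
$$\mathrm{OPT}=\inf_{x\in S}\{f(x)+\langle\lambda_\star,Ax-b\rangle\},\qquad\lambda_\star\ge0.\tag{7}$$
In Sections 3.2 and 3.3, $K$ is a body of radius one and $D:=D(K,\epsilon)$.

### 3.1 Preservation of the dual bound alone

We first note that the dual side is not the obstacle. With a different certificate, the Gaussian decomposition that [4] uses for equalities also handles inequalities, without $\|\lambda_\star\|_1$ or $\gamma_1$.

**Proposition 3.1.** *Assume (7) and that $AS$ is bounded. Let $G$ have independent standard Gaussian entries, and let $h=Gb$. For $u\ge1$, with probability at least $1-e^{-u}-e^{-ck}$,*
$$\mathrm{OPT}-\mathrm{RPOPT}\lesssim\|\lambda_\star\|_2\,\frac{\gamma_2(AS)+(\operatorname{rad}(AS)+\|b\|_2)\sqrt u}{\sqrt k}.$$

*Proof.* We may assume that $\lambda_\star\ne0$. Put $z:=G\lambda_\star/\|\lambda_\star\|_2$. Then $\|z^+\|_2^2\ge k/4$, except with probability $e^{-ck}$. Use the multiplier $\mu:=\|\lambda_\star\|_2\,z^+/\|z^+\|_2^2\ge0$, which has norm at most $2\|\lambda_\star\|_2/\sqrt k$.

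Given $z$, the vector $G^\top\mu-\lambda_\star$ is distributed as $\|\mu\|_2$ times a standard Gaussian vector in $\lambda_\star^\perp$. By weak duality, the error is at most $\sup_{x\in S}|\langle G^\top\mu-\lambda_\star,Ax-b\rangle|$. Generic chaining and Gaussian concentration give the bound. ∎

### 3.2 A lower bound for simultaneous preservation of primal and dual bounds

**Theorem 3.2.** *Assume (3). Let $v\in K$ be a unit vector, and set*
$$S:=K,\qquad f(x):=-16\epsilon\langle v,x\rangle,\qquad b:=\mathbf e/\sqrt m .$$
*Suppose that $k\le D\log m/(\epsilon^2\ell^{10})$. For every random pair $(G,h)$ with $k$ rows, there is a matrix $A$ such that (1) belongs to $\mathcal P(K,m)$ and*
$$\mathbb P(|\mathrm{RPOPT}-\mathrm{OPT}|>\epsilon)>0.01 .$$

*Proof.* Suppose that no such $A$ exists.

**Step 1: what the primal bound forces.** For $A=\xi v^\top/\sqrt m$, the point $v$ is optimal with multiplier $0$. If the projection succeeds on this program, it admits a point with $\langle v,x\rangle\ge1/2$. If it succeeds for both $\xi$ and $-\xi$, then every row $G_i$ satisfies
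$$|\langle G_i,\xi\rangle|\le2\sqrt m\,h_i.\tag{8}$$
By Markov's inequality, with probability at least $4/5$ the pair $(G,h)$ fails for at most $1/20$ of the sign vectors. Fix such a pair. Then (8) holds for all $i$ simultaneously with probability at least $9/10$.

In particular $h\ge0$, and $h_i=0$ forces $G_i=0$. Discard those rows and put
$$a_i:=\frac{G_i}{\sqrt m\,h_i},\qquad\|y\|_G:=\max_i|\langle a_i,y\rangle| .$$
Then $\mathbb P(\|\xi\|_G>2)\le1/10$. If $\mathbb E\|\xi\|_G$ exceeded $4$, Lemma 2.1(e) and the Paley–Zygmund inequality would make this probability at least $1/8$. Hence
$$\mathbb E\|\xi\|_G\le4,\qquad\|a_i\|_2^2\le\mathbb E\|\xi\|_G^2\le32.\tag{9}$$
For any matrix $A$, a point $x\in K$ with $\|\sqrt m\,Ax\|_G\le1$ is feasible for (2).

**Step 2: the hard programs.** We define a random matrix $A$ whose law does not depend on $(G,h)$. Let $d:=\lfloor D/\ell^5\rfloor$. If $d=0$, put $W:=0$. Otherwise take $X$, $N$ and $K_0$ from Lemma 2.5, and let $W$ be the vector that Lemma 2.6 builds from $X,N,d$. In both cases $W$ is centered, sub-isotropic and orthogonal to $v$, and $\|W\|_2^2\lesssim n\ell^5$.

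Let $\mathcal Q$ be the set of integer powers of two in $[n\ell^7/m,\ \epsilon^2]$. By (3),
$$|\mathcal Q|\ge\max\{1,\log_2m-C\ell\}\gtrsim(\log m)/\ell .$$
Draw $q$ uniformly from $\mathcal Q$, and then draw $\eta\in\mathbb R^m$ as in Lemma 2.2. Independently, draw independent copies $W_1,\dots,W_m$ of $W$. Let $I:=\{j:\eta_j\ne0\}$ and $I_+:=\{j:\eta_j>0\}$, and let $\overline W$ be the average of the $W_j$ over $I_+$. The rows of $A$ are
$$A_j:=\frac{\eta_j}{4\sqrt m}\big(128\epsilon v+W_j-\overline W\big).$$

Since $qm\ge n\ell^7$, with high probability
$$|I|\le2qm,\qquad|I_+|\ge\frac{qm}4,\qquad\|\overline W\|_2\le\frac12,\qquad\Big\|\sum_{j\in I}W_jW_j^\top\Big\|_{\rm op}\le4qm.\tag{10}$$
The first three bounds follow from Chebyshev's inequality and the last from Lemma 2.1(f). On this event, $\|A\|_{\rm op}\le(\sqrt2+2)/4\le1$.

Let $\lambda$ equal $\sqrt{qm}/(2|I_+|)$ on $I_+$ and zero elsewhere. Then $\|\lambda\|_2\le1$ and $A^\top\lambda=16\epsilon v$. The Lagrangian is therefore the constant $-\langle\lambda,b\rangle=-\sqrt q/2$. The point $\sqrt q\,v/(32\epsilon)$ is feasible and has this value. Thus, under (10), the program belongs to $\mathcal P(K,m)$ and
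$$\mathrm{OPT}=-\sqrt q/2\ge-\epsilon/2.\tag{11}$$

**Step 3: the projection reacts to few of the hidden constraints.** Define
$$J:=\Big\{j:\max_ia_{ij}^2>\frac q{\epsilon^2\ell^3}\Big\},\qquad\nu:=\frac{64k\epsilon^2\ell^3}{|\mathcal Q|}\lesssim\frac D{\ell^6}.$$
The powers of two below a number $z$ sum to at most $2z$. Together with (9), this gives
$$\mathbb E|J\cap I|\le\frac1{|\mathcal Q|}\sum_{i,j}\ \sum_{q\in\mathcal Q:\ q<\epsilon^2\ell^3a_{ij}^2}q\ \le\nu .$$
Lemma 2.2 with $\tau=\epsilon\ell^{3/2}$ and $\log(2k)\le3\ell$ gives $\epsilon\,\mathbb E\|\eta_{J^c}\|_G\lesssim\epsilon+\ell^{-1/2}$. Since $d+1>D/\ell^5$, Markov's inequality shows that, with high probability,
$$|J\cap I|\le d,\qquad8\epsilon\|\eta_{J^c}\|_G\le1/2.\tag{12}$$

**Step 4: an undetected correction.** Suppose that $d\ge1$. Put
$$Z_i:=\sum_{j\notin J}a_{ij}\eta_jW_j,\qquad K':=\big\{y\in K_0/\sqrt\ell:\ |\langle Z_i,y\rangle|\le1\text{ for all }i\big\}.$$
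We claim that, with probability at least $0.47$, the random body $K'$ $32\epsilon$-shatters $d$ fresh copies of $W$.

Fix $y\in K_0/\sqrt\ell$, so that $\|y\|_2^2\le\epsilon^2/\ell$. Given $q$, the terms $a_{ij}\eta_j\langle W_j,y\rangle$ of $\langle Z_i,y\rangle$ are independent and symmetric, with total variance at most $32\epsilon^2/\ell$. A term exceeds $\ell^{-2}$ in modulus only if $\eta_j\neq0$ and $q<\ell^4a_{ij}^2\langle W_j,y\rangle^2$. Summing over $q$ as in Step 3, the expected number of such terms, over all $i$, is at most $\nu$.

By Bernstein's inequality, the sum of the other terms has modulus at least $1$ with probability at most
$$2\exp\Big(-\frac1{64\epsilon^2/\ell+\ell^{-2}}\Big)\le\frac1k .$$
Therefore
$$\mathbb E\,|\{i:|\langle Z_i,y\rangle|\ge1\}|\le1+\nu.\tag{13}$$

Now draw $X_1,\dots,X_N$ independently of everything else. With probability at least $0.49$, the body $K_0/\sqrt\ell$ shatters $s_0:=\lceil N/200\rceil$ of them with margin $\beta:=\epsilon/(3\sqrt\ell)$. Condition on such a sample and fix witnesses $y^\sigma$.

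By (13) and Markov's inequality, with probability at least $0.99$, at least half of the witnesses have $|\langle Z_i,y^\sigma\rangle|\ge1$ for at most $200(1+\nu)$ indices $i$. Also $\mathbb E\sum_i\|Z_i\|_2^2\le32kn$, so $\max_i\|Z_i\|_2\le e^{C\ell}$ with probability at least $0.99$.

For this half of the witnesses, round each coordinate of $(\langle Z_i,y^\sigma\rangle)_i$ towards zero to an integer. The number of possible outcomes is at most
$$e^{C\ell(1+\nu)}\le e^{CD/\ell^4}\le2^{s_0/2-1},$$
because $D\ge\ell^5$ and $s_0\gtrsim D/\ell$. Hence $2^{s_0/2}$ witnesses share an outcome, and their half-differences lie in $K'$. By Lemma 2.3, with overall probability at least $0.48$, $K'$ $\beta$-shatters at least $N/2000$ of the $X_i$.

Apply Lemma 2.6 conditionally on $K'$. Here $\Lambda\lesssim\ell$ and $N/d\gtrsim\ell^4$, so
$$\beta'\gtrsim\epsilon\,\ell^{-3/2}\sqrt{N/d}\gtrsim\epsilon\sqrt\ell .$$
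Thus $\beta'\ge32\epsilon$, which proves the claim.

**Step 5: a point that beats the optimum.** The body $K'$ and the set $J\cap I$ are determined by $q$, $\eta$ and $(W_j)_{j\notin J}$. Given these, the vectors $(W_j)_{j\in J\cap I}$ are fresh copies of $W$. Hence, with probability at least $0.4$, both (10) and (12) hold and some $y\in K'$ satisfies
$$\langle W_j,y\rangle=-32\epsilon\qquad\text{for all }j\in J\cap I .$$
When $d=0$, the set $J\cap I$ is empty under (12), and we take $y=0$ and $Z_i=0$.

Put $x:=\theta v+y$, where $\theta:=\frac14+\langle\overline W,y\rangle/(128\epsilon)\in[\frac18,\frac12]$. Since $y\in K/2$, we have $x\in K$. Moreover,
$$\sqrt m\,(Ax)_j=\eta_j\Big(8\epsilon+\tfrac14\langle W_j,y\rangle\Big),$$
which vanishes for all $j\in J$. It follows that
$$\|\sqrt m\,Ax\|_G\le8\epsilon\|\eta_{J^c}\|_G+\tfrac14\max_i|\langle Z_i,y\rangle|\le1 .$$
So $x$ is feasible for (2), and (11) gives $\mathrm{RPOPT}\le-2\epsilon<\mathrm{OPT}-\epsilon$.

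Over the joint draw of $A$ and $(G,h)$, with probability at least $\frac45\cdot0.4$ the program lies in $\mathcal P(K,m)$ and the projection fails. Some fixed admissible $A$ therefore has failure probability at least $0.32$, a contradiction. ∎

### 3.3 Simultaneous preservation by a skewed projection

Assume (3), and let $L:=\lceil2\log_2m\rceil$. To generate a row $g$, choose $q$ uniformly from $\{2^{-1},\dots,2^{-L}\}$, draw independent Bernoulli$(q)$ variables $\delta_j$, and set
$$g_j:=(\delta_j-q)/\sqrt q .$$
The entries are centered, and all large entries are positive. Let $G$ have $k$ independent rows of this kind, where
$$k:=\lfloor\ell^{10}D\log m/\epsilon^2\rfloor,\qquad h:=Gb+\ell\,\mathbf e.\tag{14}$$
Put $\pi:=\epsilon^2/(288\ell^2L)$. Then $\log(2k)\le3\ell$ and $\pi k\asymp\ell^8D$.

**Lemma 3.3.** *Let $\|t\|_2\le2$. If $t\le0$, then $\mathbb P(\langle g,t\rangle>\ell)\le e^{-\ell^2/8}$. If $\|t^+\|_2\ge\epsilon$, then $\mathbb P(\langle g,t\rangle\ge2\ell)\ge\pi$.*

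*Proof.* Condition on $q$. If $t\le0$, then $\langle g,t\rangle=\sum_j(\mathbb EU_j-U_j)$, where $U_j:=\delta_j|t_j|/\sqrt q\ge0$ and $\mathbb EU_j^2=t_j^2$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\mathbb Ee^{\theta\langle g,t\rangle}\le e^{2\theta^2}$ for $\theta\geq0$. This proves the first claim.

For the second, let $H_q:=\{j:t_j\ge6\ell\sqrt q\}$, so that $q|H_q|\le1/(9\ell^2)$. For $j\in H_q$, consider the event that $j$ is the only index of $H_q$ with $\delta_j=1$ and that $\sum_{j'\ne j}g_{j'}t_{j'}\ge-\ell$. By Chebyshev's inequality it has probability at least $q/2$. These events are disjoint, and each implies $\langle g,t\rangle\ge2\ell$. Averaging over $q$,
$$\mathbb P(\langle g,t\rangle\ge2\ell)\ge\frac1{2L}\sum_qq|H_q|\ge\frac1{2L}\sum_{j:\ t_j\ge\epsilon/\sqrt{2m}}\frac{t_j^2}{72\ell^2}\ge\pi .$$
The middle inequality uses $2^L\ge72m\ell^2/\epsilon^2$. ∎

**Lemma 3.4.** *Let $\|A\|_{\rm op}\le1$, and let $g^1,\dots,g^{2k}$ be independent rows. With probability at least $0.998$, $K$ splits into at most $2^{\pi k/4}$ cells, on each of which every function $x\mapsto\langle g^i,Ax\rangle$ varies by at most $\ell/2$.*

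*Proof.* The rows of $A$ satisfy $\sum_jA_jA_j^\top\preceq I$ and $\sum_j\|A_j\|_2^2\le n$. Put $R:=kn$. Given $q$, call $j$ *small* if $\|A_j\|_2\le\sqrt q/R$, *large* if $\|A_j\|_2>R\sqrt q$, and *medium* otherwise. Split
$$A^\top g=\sum_jg_jA_j=X^{\rm s}+X^{\rm m}+X^{\rm l}$$
accordingly. By Markov's inequality, with high probability all $2k$ copies of $X^{\rm s}$ and of $X^{\rm m}$ have norm at most $R$. Let $\beta:=c_1\ell$ and $s:=\lceil c_1\ell^6D\rceil$, where $c_1$ is a small constant.

*Large part.* There are at most $n/(qR^2)$ large indices. With probability at least $1-2kn/R^2$, no row has $\delta_j=1$ at one of its large indices. In that case every copy satisfies
$$\|X^{\rm l}\|_2\le\sqrt q\sum_{j\text{ large}}\|A_j\|_2\le n/R\le1 .$$

*Medium part.* Each index is medium for $O(\ell)$ values of $q$. Hence $c\sqrt{L/\ell}\,X^{\rm m}$ is sub-isotropic. Apply Lemma 2.6 to this vector, with margin $c\beta\sqrt{L/\ell}$, $N=2k$ and $d=10(D+1)$. The resulting margin satisfies
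$$\beta'\gtrsim\frac{\sqrt{\ell L}\ s}{\ell\sqrt{kD}}\gtrsim\epsilon\sqrt\ell ,$$
so $\beta'\ge\epsilon$. By the definition of $D$, ten independent blocks of $D+1$ copies of $W$ are all $\epsilon$-shattered with probability at most $2^{-10}$. Thus the probability that the norm bound holds and some $s$ copies of $X^{\rm m}$ are $\beta$-shattered is at most $2^{-10}/0.99<0.001$.

*Small part.* If $j$ is small and $\|y\|_2\le R$, then $|g_j\langle A_j,y\rangle|\le1$. Hence $\mathbb Ee^{\langle X^{\rm s},y\rangle}\le e^{\|y\|_2^2}$. The same bound holds for $Y_\Sigma:=s^{-1/2}\sum_{i\in\Sigma}X_i^{\rm s}$ whenever $|\Sigma|=s$.

Lemma 2.1(b) with $\rho=1$ gives $w(K)^2\le32D$. Apply Lemma 2.1(d) with $u=4s\ell$ to each of the at most $e^{3s\ell}$ sets $\Sigma$. With high probability, $\phi_K(Y_\Sigma)\lesssim\sqrt{s\ell}$ for all of them. By (5), $\beta$-shattering would require $\phi_K(Y_\Sigma)\ge c_1\ell\sqrt s$. So no $s$ copies of $X^{\rm s}$ are $\beta$-shattered.

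Finally, apply Lemma 2.1(c) to the small parts and to the medium parts, and intersect the two partitions. This gives at most $e^{Cs\ell^2}$ cells, with variation at most $C\beta+2$. For small $c_1$, these quantities are at most $2^{\pi k/4}$ and $\ell/2$. ∎

**Theorem 3.5.** *Assume (3), and apply the projection (14) to a program in $\mathcal P(K,m)$. With probability at least $0.99$, every feasible point of (2) satisfies $\|(Ax-b)^+\|_2\le\epsilon$, and*
$$\mathrm{OPT}-\epsilon\|\lambda_\star\|_2\le\mathrm{RPOPT}\le\mathrm{OPT}.$$

*Proof.* By Lemma 3.3, a fixed optimal solution of (1) is feasible for (2), except with probability $ke^{-\ell^2/8}\le0.001$.

Let $\mathcal B$ be the event that some $x\in K$ with $\|(Ax-b)^+\|_2\ge\epsilon$ satisfies $\langle g^i,Ax-b\rangle\le\ell$ for all $i\le k$. Draw $k$ further rows. Given the first $k$ rows and such a point $x$, Lemma 3.3 and Chebyshev's inequality show that, with probability at least $1/2$, at least $\pi k/2$ of the new rows have $\langle g^i,Ax-b\rangle\ge2\ell$.

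Now fix $2k$ rows for which the partition of Lemma 3.4 exists. Swap rows $i$ and $k+i$ independently with probability $1/2$. Such swaps preserve the joint law of the rows. For a given cell, *mark* a row if $\langle g^i,Ax-b\rangle\ge2\ell$ at some point of the cell. A marked row has value greater than $\ell$ on the entire cell.

The event of the previous paragraph therefore requires a cell with at least $\pi k/2$ marked rows, all of which land in the second half. For each cell this has probability at most $2^{-\pi k/2}$. Hence
$$\mathbb P(\mathcal B)\le2\big(0.002+2^{-\pi k/4}\big)\le0.005 .$$
Outside $\mathcal B$, (7) shows that every feasible point of (2) satisfies
$$f(x)\ge\mathrm{OPT}-\langle\lambda_\star,(Ax-b)^+\rangle\ge\mathrm{OPT}-\epsilon\|\lambda_\star\|_2 .\qquad∎$$

## 4 Conclusion

Under the Euclidean normalization and in the range (3), we have determined, up to powers of $\ell$, how many rows a projection independent of $A$ needs in order to preserve both bounds over any symmetric convex set. The dual bound alone costs no more than the known bound for equalities. Preserving the primal bound as well is governed by $D(K,\epsilon)$, which the orders of the chaining functionals do not determine.

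We have not optimized the powers of $\ell$, and we do not know whether a characterization up to constants exists. It would also be interesting to extend (4) to nonsymmetric sets, and to extend the lower bound to projections that impose an arbitrary convex constraint on $GAx$.

## A Remaining proofs

**Proof of Lemma 2.2.** Let
$$F(y):=\tau^{-1}\log\sum_{i,\pm}e^{\pm\tau\langle a_i,y\rangle},$$
so that $\|y\|\le F(y)\le\|y\|+\log(2k)/\tau$. Fix $j\notin J$ and all coordinates other than $z:=y_j$, and write $\psi(z)$ for the resulting function.

The second derivative $\psi''(z)$ equals $\tau$ times the variance of $\pm a_{ij}$ under the normalized exponential weights. For $|z|\le q^{-1/2}$, these weights are within a factor $e^2$ of their values at $z=0$. A variance is a minimum of second moments, so $\psi''(z)$ is within the same factor of $\psi''(0)$. Since $e^2\le q^{-1/2}$, Taylor's formula gives
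$$\mathbb E\psi(\eta_j)\le\psi(0)+\tfrac12e^2\psi''(0)\le\mathbb E\psi(e^2\xi_j).$$
Replacing the coordinates one at a time yields $\mathbb EF(\eta_{J^c})\le\mathbb EF(e^2\xi_{J^c})$. Jensen's inequality gives $\mathbb E\|\xi_{J^c}\|\le\mathbb E\|\xi\|$, and the lemma follows. ∎

**Proposition A.1.** *Assume (3). For $1\le p\le2$, put $N_p:=\min\{n,(\sqrt n/\epsilon)^p\}$. Then*
$$N_p/\ell^2\lesssim D(B_p^n,\epsilon)\lesssim\ell^2N_p,\qquad D(\mathcal E_n,\epsilon)\le4(1+\log n)/\epsilon^2 .$$
*Moreover, the chaining functionals of these sets have the orders listed in Table 1.*

*Proof.* For the ellipsoid, $\phi_{\mathcal E_n}(y)^2=\sum_jy_j^2/j$. If $X$ attains $D=D(\mathcal E_n,\epsilon)$, then (5) gives
$$\frac{\epsilon D}2\le\mathbb E\,\phi_{\mathcal E_n}\Big(\sum_{i\le D}\xi_iX_i\Big)\le\sqrt{D(1+\log n)} .$$

For the lower bound on $D(B_p^n,\epsilon)$, let $X$ be uniform on $\{\sqrt n\,e_j:j\le n\}$ and put $N:=\lfloor N_p/8\rfloor$. The expected number of repetitions among $N$ copies is at most $N/16$. So at least $N/2$ distinct vectors occur with probability at least $7/8$. They are shattered with margin $\sqrt n\,N^{-1/p}\ge\epsilon$. Lemma 2.6 with $d=\lfloor cN/\ell^2\rfloor$ gives $D\ge d$. If $d=0$, use $D\ge1$.

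For the upper bound, let $X$ attain $D=D(B_p^n,\epsilon)$, and put $X':=X\mathbf 1_{\{\|X\|_2^2\le8n\}}$. With probability at least $1/4$, the sample is shattered and at least half of it is unchanged by this truncation. Let $p'$ be the conjugate exponent of $p$, and let $\rho:=\min\{p',\ell\}$. Rosenthal's inequality [9] states that independent centered variables satisfy
$$\Big\|\sum V_i\Big\|_{L_\rho}\lesssim\rho\Big[\Big(\sum\mathbb EV_i^2\Big)^{1/2}+\Big(\sum\mathbb E|V_i|^\rho\Big)^{1/\rho}\Big].$$
Applying it in each coordinate, and using (5) and $D\le n$, we obtain
$$\frac{\epsilon D}8\le\mathbb E\Big\|\sum_{i\le D}\xi_iX_i'\Big\|_\rho\lesssim\rho\big(n^{1/\rho}\sqrt D+D^{1/\rho}\sqrt n\big)\lesssim\ell\,D^{1-1/p}\sqrt n .$$
Thus $D\le\min\{n,(C\ell\sqrt n/\epsilon)^p\}$.

The values of $\gamma_2$ follow from $\gamma_2\asymp w$ and the standard Gaussian widths of these sets. For $\gamma_1$, put $\kappa:=1/p-1/2$ for $B_p^n$ and $\kappa:=1/2$ for $\mathcal E_n$. Each set contains $n^{-\kappa}B_2^n$, so $\gamma_1\gtrsim n^{1-\kappa}$. By [16] and [7], their Euclidean entropy numbers satisfy
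$$\mathsf e_j\lesssim\Big(\frac{\log(1+n/j)}j\Big)^\kappa\quad(j\le n),\qquad \mathsf e_j\lesssim n^{-\kappa}2^{-j/n}\quad(j\ge n).$$
Summing as in the appendix of [4] gives $\gamma_1\lesssim\sum_{i\ge0}2^i\mathsf e_{2^i}\lesssim n^{1-\kappa}$. ∎
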